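# The Critical Target Lag in Mean-Field Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient descent on a wide two-layer network converges globally at every temperature $\tau>0$, even though the features move. We settle whether this holds for on-policy temporal difference (TD) learning. It does not, and a target network repairs it. Following the Bayesian Bellman operator framework, we treat the critic as a posterior over the Bellman update of the target. At infinite width the posterior mean is a contraction. From this we prove global exponential convergence of single-loop TD at every temperature and discount $\gamma$, provided the target moves at a rate of at most $\frac12\kappa\sqrt{1-\gamma}$, where $\kappa$ is the log-Sobolev rate of the posterior. The guarantee extends, uniformly in time, to finite networks trained on sampled transitions. We then show that $\kappa$ cannot be replaced by $\kappa^a$ for any $a<1$. For every discount in $(0,1)$, there is a finite ergodic problem on which a tanh network, initialised from its prior, oscillates forever at all small temperatures. It does so without a target network, and also with one whose lag is exponential in $1/\tau$.

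## 1 Introduction

TD learning fits a value function to labels computed from its own predictions. With on-policy data it converges for linear models and can diverge for nonlinear ones [19]. Overparametrisation restores guarantees when the network stays close to its linearisation [4], but such a network learns no features.

The mean-field scaling does allow feature learning, and in supervised learning it has a global theory. With weight decay and Gaussian noise of any temperature, the distribution of the neurons converges exponentially fast to the minimiser of a convex free energy [5, 11, 13]. TD is not a gradient method, so this theory does not apply to it. Existing convergence results use a large output scale, nested optimisation loops, or noise strong enough to dominate the bootstrap [17, 21, 23]. They leave open what TD does at low temperature, where the noise introduces little bias.

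We resolve this using an idea of Fellows, Hartikainen and Whiteson [6]. They observe that Bayesian regression on bootstrapped labels produces a posterior over the Bellman update of a target. Its mean defines a *Bayesian Bellman operator*, and a lagged target lets the critic track the posterior while the target seeks a fixed point. Their convergence theorem assumes that both timescales have stable attractors. For wide networks we prove global stability, using their mean squared Bayesian Bellman error as part of a Lyapunov function.

This view also suggests how long the lag should be: as long as the critic needs to sample its posterior. We prove that such a lag suffices, and that its exponent cannot be reduced. In particular, plain TD does not converge at every temperature.

## 2 Mean-Field Temporal Difference Learning

### 2.1 Preliminaries

A fixed policy induces a Markov kernel $P$ on a space $\mathcal S$, with rewards $|r(s)|\le r_{\max}$ and discount $\gamma\in(0,1)$. The value function $V^\pi$ is the fixed point of the Bellman operator $\mathcal B[V]=r+\gamma PV$.

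**Assumption 1 (On-policy Data).** States are drawn from a distribution $\mu$ with $\mu P=\mu$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. By Jensen's inequality, $\mathcal B$ is a $\gamma$-contraction in this norm.

A neuron with weights $\theta\in\mathbb R^d$ computes a function $h_\theta:\mathcal S\to\mathbb R$. An infinitely wide network is a distribution $\rho$ over weights, with output $V_\rho=\int h_\theta\,\rho(d\theta)$.

**Assumption 2 (Regular Neurons).** We have $|h_\theta(s)|\le1$. The map $\theta\mapsto h_\theta(s)$ is smooth, and each of its derivatives is bounded uniformly in $\theta$ and $s$.

An example is the *tanh neuron* $h_\theta(s)=\tanh(\theta^\top x_s+c_s)$, where state $s$ is encoded by a bounded input $x_s$ and an offset $c_s$.

### 2.2 Noisy TD with and without a Target

Fix a weight decay $\lambda>0$, a temperature $\tau>0$ and a target rate $\beta>0$. Let $\rho_t$ be the law of $\theta_t$, let $V_t=V_{\rho_t}$ be the critic, and let $\omega_t:\mathcal S\to[-1,1]$ be the target. Mean-field TD is the system

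$$
d\theta_t=\nabla_\theta\langle\delta_t,h_{\theta_t}\rangle\,dt-\lambda\theta_t\,dt+\sqrt{2\tau}\,dW_t,\qquad \delta_t=\mathcal B[\omega_t]-V_t, \tag{1}
$$

$$
\dot\omega_t=\beta\,(V_t-\omega_t). \tag{2}
$$

The lag of the target is $1/\beta$. The value $\beta=\infty$ denotes plain TD, in which $\omega_t=V_t$. The coefficients are Lipschitz, so the system has a unique solution [18].

### 2.3 Gaps in the Existing Theory

If the target is frozen, (1) decreases a convex free energy. Once the target moves, so does the free energy, and the supervised argument fails. We address four questions:

1. Is there a unique equilibrium at every temperature, and how accurate is it?
2. Can a single-loop method reach it at every temperature?
3. Does the guarantee survive finite width, discrete steps and sampled transitions?
4. Does plain TD always converge, and if not, how much lag is needed?

**Contribution:** Proposition 1 answers Question 1 by standard convexity arguments. Theorem 1 and Corollary 1.1 answer Questions 2 and 3 positively. Theorem 2 answers Question 4. It shows that plain TD can fail for every discount, and that the lag in Theorem 1 has the optimal exponent.

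## 3 The Posterior of a Wide Critic

*Appendix A contains all proofs.*

Weight decay and noise correspond to the prior $p_0=\mathcal N(0,(\tau/\lambda)I)$. Consider an average $\hat V$ of $N$ neurons with this prior, and a Gaussian likelihood for the labels $r(s)+\gamma\omega(s')$. With the population loss and total precision $N/\tau$, the likelihood is proportional to $\exp(-N\|\hat V-\mathcal B[\omega]\|^2/2\tau)$. The variational free energy of $\rho^{\otimes N}$, multiplied by $\tau/N$, converges as $N\to\infty$ to

$$
F_\omega(\rho)=\tfrac12\|V_\rho-\mathcal B[\omega]\|^2+\tau\,\mathrm{KL}(\rho\,\|\,p_0).
$$

We call its minimiser $\rho_\omega$ the posterior. As in [6], it describes $\mathcal B[\omega]$ and changes with $\omega$. The Bayesian Bellman operator and the mean squared Bayesian Bellman error are

$$
\mathcal B^\star[\omega]=V_{\rho_\omega},\qquad \mathrm{MSBBE}(\omega)=\|\mathcal B^\star[\omega]-\omega\|^2 .
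$$

Projection onto a finite network can be discontinuous. At infinite width the posterior mean is a proximal map, which gives the following answer to Question 1.

**Proposition 1.** *Under Assumptions 1 and 2, $\mathcal B^\star$ is a $\gamma$-contraction. Its unique fixed point $V^\star$ satisfies*

$$
\|V^\star-V^\pi\|^2\le\frac1{1-\gamma^2}\inf_\rho\Big\{\|V_\rho-V^\pi\|^2+2\tau\,\mathrm{KL}(\rho\,\|\,p_0)\Big\}.
$$

The factor $1/(1-\gamma^2)$ is the familiar one from linear TD. We write $\rho^\star=\rho_{V^\star}$.

### 3.1 Convergence under a Slow Target

To measure how quickly the critic finds the posterior, define

$$
p_\delta(d\theta)\propto e^{\langle\delta,h_\theta\rangle/\tau}p_0(d\theta),\qquad I(\rho\,\|\,p)=\int\Big|\nabla\log\frac{d\rho}{dp}\Big|^2d\rho .
$$

The *log-Sobolev rate* $\kappa$ is the largest constant such that

$$
2\kappa\,\mathrm{KL}(\rho\,\|\,p_\delta)\le\tau I(\rho\,\|\,p_\delta)\quad\text{for all }\rho\text{ and all }\delta\text{ with }\sup_s|\delta(s)-r(s)|\le2. \tag{3}
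$$

Every TD error $\delta_t$ lies in this range. Positivity of $\kappa$ needs no further assumption, since $\kappa\ge\lambda e^{-2(r_{\max}+2)/\tau}$ (Appendix A.1).

Our Lyapunov function adds the error of the target to the inference error of the critic:

$$
L_t=\mathrm{MSBBE}(\omega_t)+2\sqrt{1-\gamma}\,\big(F_{\omega_t}(\rho_t)-F_{\omega_t}(\rho_{\omega_t})\big).
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\lambda,\tau>0$ be arbitrary, and suppose that $\mathrm{KL}(\rho_0\|p_0)<\infty$. If $0<\beta\le\frac12\kappa\sqrt{1-\gamma}$, then*

$$
\tfrac12\|V_t-V^\star\|^2+\tau\,\mathrm{KL}(\rho_t\,\|\,\rho^\star)\le\frac{L_0}{(1-\gamma)^2}\,e^{-(1-\gamma)\beta t}.
$$

*The left side also tends to zero under any continuous schedule $\beta_t\ge0$ with $\beta_t\to0$ and $\int_0^\infty\beta_t\,dt=\infty$.*

This answers Question 2. The decreasing schedule requires no knowledge of $\kappa$.

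### 3.2 Finite Networks

Equation (2) averages functions. A finite network can implement it by copying each neuron to the target at random times. Let $\hat V=\frac1N\sum_i h_{\theta_i}$ and $\hat\omega=\frac1N\sum_i h_{\bar\theta_i}$, and let $\alpha$ be a stepsize.

**Algorithm 1 (Noisy TD with a lagged target).** Repeat:

1. Draw a fresh transition $s\sim\mu$, $s'\sim P(s,\cdot)$, and set $\hat\delta=r(s)+\gamma\hat\omega(s')-\hat V(s)$.
2. Independently for each $i$, set $\bar\theta_i\leftarrow\theta_i$ with probability $\alpha\beta$.
3. For each $i$, set $\theta_i\leftarrow\theta_i+\alpha(\hat\delta\,\nabla_\theta h_{\theta_i}(s)-\lambda\theta_i)+\sqrt{2\tau\alpha}\,\xi_i$, with fresh $\xi_i\sim\mathcal N(0,I)$.

Let $\hat V_k$ be the critic after $k$ steps. The next result answers Question 3.

**Corollary 1.1.** *Under Assumptions 1 and 2, fix $0<\beta\le\frac12\kappa\sqrt{1-\gamma}$. There are $C,c>0$ such that, for all $N$, all $\alpha\le\min\{1,1/\lambda,1/\beta\}$ and all initial weights,*

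$$
\limsup_{k\to\infty}\mathbb E\|\hat V_k-V^\star\|^2\le C\,(\alpha+1/N)^c .
$$

The constants depend on the problem and on $\lambda,\tau,\beta$. The exponent $c$ can be very small at low temperature.

## 4 Necessity of the Lag

Since $\kappa$ can be exponentially small in $1/\tau$, Theorem 1 may ask for a very slow target. In answer to Question 4, this cannot be avoided.

**Theorem 2.** *Fix $\gamma\in(0,1)$, $\lambda>0$ and $a\in(0,1)$. There exist a finite, irreducible and aperiodic Markov reward process, a tanh neuron, and constants $H\ge1$ and $\varepsilon,\tau_0>0$ with the following properties. Let $\mu$ be the stationary distribution, let $\tau\le\tau_0$, and start from $\rho_0=p_0$ and $\omega_0=V_0$.*

*i) We have $\frac12\kappa\sqrt{1-\gamma}\ge e^{-H/\tau}$. Hence $V_t\to V^\star$ whenever $0<\beta\le e^{-H/\tau}$.*

*ii) For every $\beta\in[e^{-aH/\tau},\infty]$, the critic has no limit. At some state $s$,*

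$$
\limsup_{t\to\infty}V_t(s)-\liminf_{t\to\infty}V_t(s)\ge\varepsilon .
$$

Part ii) covers both plain TD and the rate $\beta=\kappa^a$. Its proof also covers a target that is copied in full with any period up to $e^{aH/\tau}$.

The construction has three families of states. *Landscape states* place each weight in a deep double well. *Rotor states* read out a planar projection of the weights, under which flipping the weights one after another traces a regular polygon. The rotor TD error pushes the mean projection along the polygon. It also pulls it towards the centre, but moving there requires weights to flip out of turn. *Gate states* prevent this: their bootstrapped labels adjust the walls of the wells so that the next weight in the sequence is always the first to escape.

Each flip takes a time whose exponent is close to that of $1/\kappa$. A substantially faster target keeps up with the flips, so it does not disturb the cycle.

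## 5 Related Work

The closest work is by Settai, Kozuno and Ito [17]. They study noisy semi-gradient TD in the mean-field regime and establish stability when the relaxation induced by entropy dominates the sensitivity of the bootstrap target. Theorem 2 shows that plain TD needs some restriction, and Theorem 1 covers all temperatures by adding a target. Yamamoto et al. [21] use nested loops, with an inner Langevin run for each outer update. Without noise, Agazzi and Lu [1] study the optimality of mean-field fixed points, and Zhang et al. [23] obtain error bounds that improve as the output scale grows. For reversible chains, TD is a gradient method [14].

Target networks have been analysed for linear models [9, 22], and for nonlinear models under conditioning or local stability assumptions [6, 7]. We take the target-dependent posterior, its operator and the MSBBE from [6]. The inequality in Lemma 1 i) is the entropy sandwich of [5, 13]. Adding a slow error to a fast free-energy gap follows Lu's analysis of two-timescale mean-field games [10].

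Periodic solutions of mean-field diffusions go back to Scheutzow [15]. Mourrat and Pillaud-Vivien [12] construct oscillations of mean-field Langevin descent-ascent, a flow whose convergence Wang and Chizat asked about [20]. Their example also uses double wells and low temperature, and it follows a limit cycle of the noiseless system. Our cycle consists of rare barrier crossings, which is why it survives an exponentially long lag. The noiseless counterexample of [19] concerns a single parameter and does not decide the wide, noisy case.

## 6 Conclusion

On-policy mean-field TD need not converge at low temperature. A target that lags on the timescale of posterior sampling restores global convergence, and the exponent of this lag is optimal in the worst case.

The convergence rate inherits the possibly exponential dependence on $1/\tau$ of supervised Langevin training. Our targets average outputs, and we do not analyse averaging of weights. The counterexample uses fixed offsets, fixed output weights and large rewards at rare states. Whether plain TD converges when $V^\pi$ is exactly representable is not decided here.

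## A Proofs

### A.1 Preliminaries for Theorem 1

We use two standard tools.

**Log-Sobolev inequalities [3].** Say that $p\propto e^{-U/\tau}$ has rate $k$ if $2k\,\mathrm{KL}(\cdot\|p)\le\tau I(\cdot\|p)$. This holds when $U$ is $k$-strongly convex. Products of measures with rate $k$ have rate $k$. Adding a function of oscillation $m$ to $U$ leaves a rate of at least $ke^{-m/\tau}$. Since $|\langle\delta,h_\theta\rangle|\le r_{\max}+2$ in (3), the lower bound on $\kappa$ in Section 3.1 follows.

**Entropy chain rule [2].** Let $\rho_t$ be the law of a diffusion with noise $\sqrt{2\tau}\,dW$ and drift $-\lambda\theta+f_t(\theta)$, where $f_t$ and its spatial derivatives are bounded. If $\mathrm{KL}(\rho_0\|p_0)<\infty$, then $\mathrm{KL}(\rho_t\|p_0)$ is locally absolutely continuous. With $\ell_t=\log(d\rho_t/dp_0)$, for almost every $t$,

$$
\frac d{dt}\mathrm{KL}(\rho_t\|p_0)=\int\nabla\ell_t\cdot(f_t-\tau\nabla\ell_t)\,d\rho_t,\qquad
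\frac d{dt}V_{\rho_t}=\int\nabla h_\theta\cdot(f_t-\tau\nabla\ell_t)\,d\rho_t. \tag{4}
$$

For $y\in L^2(\mu)$, put

$$
F^y(\rho)=\tfrac12\|V_\rho-y\|^2+\tau\mathrm{KL}(\rho\|p_0),\qquad \Phi(y)=\inf_\rho F^y(\rho).
$$

**Lemma 1 (Posterior Geometry).** *There is a unique $\delta^y$ with $\delta^y+V_{p_{\delta^y}}=y$. Write $\Pi(y)=V_{p_{\delta^y}}$. Then:*

*i) for every $\rho$,*

$$
F^y(\rho)-\Phi(y)=\tfrac12\|V_\rho-\Pi(y)\|^2+\tau\mathrm{KL}(\rho\|p_{\delta^y})\le\tau\mathrm{KL}(\rho\|p_{y-V_\rho});
$$

*ii) $\Pi$ is 1-Lipschitz;*

*iii) $\Phi$ is convex and continuously differentiable, with gradient $y-\Pi(y)$.*

*Proof.* The function $\Psi(\delta)=\tau\log\int e^{\langle\delta,h_\theta\rangle/\tau}dp_0$ is convex, with gradient $V_{p_\delta}$. Hence

$$
J_y(\delta)=\langle\delta,y\rangle-\tfrac12\|\delta\|^2-\Psi(\delta)
$$

is strongly concave. It has a unique maximiser, characterised by the equation for $\delta^y$.

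The definition of $p_\delta$ gives

$$
\tau\mathrm{KL}(\rho\|p_0)=\tau\mathrm{KL}(\rho\|p_\delta)+\langle\delta,V_\rho\rangle-\Psi(\delta). \tag{5}
$$

Completing the square, we obtain for every $\delta$

$$
F^y(\rho)=\tfrac12\|V_\rho-y+\delta\|^2+\tau\mathrm{KL}(\rho\|p_\delta)+J_y(\delta).
$$

Taking $\delta=\delta^y$ shows that $p_{\delta^y}$ is the unique minimiser and that $\Phi(y)=\max J_y$. This is the equality in i). Taking $\delta=y-V_\rho$ gives the inequality.

For ii), write $y-y'=(\delta^y-\delta^{y'})+(\Pi(y)-\Pi(y'))$. The two brackets have nonnegative inner product because $\Psi$ is convex. Each therefore has norm at most $\|y-y'\|$.

For iii), $\Phi$ is a maximum of affine functions of $y$. It has the subgradient $\delta^y$, which we have just shown to be continuous in $y$. ∎

*Proof of Proposition 1.* We have $\mathcal B^\star=\Pi\circ\mathcal B$. This is a $\gamma$-contraction by Lemma 1, so it has a unique fixed point.

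Let $\delta^\star=\mathcal B[V^\star]-V^\star$, so that $\rho^\star=p_{\delta^\star}$. Apply (5) to $\rho$ and to $\rho^\star$, and subtract. Nonnegativity of relative entropy gives

$$
\langle\delta^\star,V_\rho-V^\star\rangle\le\tau\mathrm{KL}(\rho\|p_0).
$$

Put $e=V^\star-V^\pi$, $u=V_\rho-V^\pi$ and $g=\mathcal B[V^\star]-V^\pi$, so that $\|g\|\le\gamma\|e\|$. Twice the left side equals

$$
2\langle g-e,u-e\rangle=\|e\|^2-\|g\|^2-\|u\|^2+\|g+u-e\|^2\ge(1-\gamma^2)\|e\|^2-\|u\|^2 .
$$

Rearranging proves the bound. ∎

### A.2 Proof of Theorem 1

Write

$$
y_t=\mathcal B[\omega_t],\qquad E_t=\mathrm{MSBBE}(\omega_t),\qquad G_t=F^{y_t}(\rho_t)-\Phi(y_t),
$$

$$
e_t=V_t-\mathcal B^\star[\omega_t],\qquad u_t=V_t-\omega_t .
$$

Lemma 1 gives $\|e_t\|^2\le2G_t$.

**Lemma 2 (Coupled Errors).** *For almost every $t$,*

$$
\dot E\le\beta\|e\|^2-\beta(1-\gamma)(E+\|u\|^2),\qquad \dot G\le-2\kappa G+\beta\|u\|\|e\|.
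$$

*Proof.* We have $\dot\omega=\beta u$. The curves $y_t$ and $\mathcal B^\star[\omega_t]$ are therefore Lipschitz in $L^2(\mu)$. Their derivatives exist almost everywhere and have norm at most $\gamma\beta\|u\|$.

The residual $R=\mathcal B^\star[\omega]-\omega$ equals $u-e$, so $2\langle R,u\rangle=E+\|u\|^2-\|e\|^2$. Hence

$$
\dot E\le2\gamma\beta\|R\|\|u\|-2\beta\langle R,u\rangle\le\gamma\beta(E+\|u\|^2)-\beta(E+\|u\|^2-\|e\|^2).
$$

This is the first inequality.

Next apply (4) with $f_t=\nabla\langle\delta_t,h_\theta\rangle$:

$$
\tau\frac d{dt}\mathrm{KL}(\rho_t\|p_0)-\langle\delta_t,\dot V_t\rangle=-\int|f_t-\tau\nabla\ell_t|^2d\rho_t=-\tau^2I(\rho_t\|p_{\delta_t}).
$$

Including the motion of $y_t$ and using Lemma 1 iii),

$$
\dot G=-\tau^2I(\rho_t\|p_{\delta_t})+\langle\dot y,y-V\rangle-\langle\dot y,y-\Pi(y)\rangle=-\tau^2I(\rho_t\|p_{\delta_t})-\langle\dot y,e\rangle .
$$

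By (3) and Lemma 1 i), $\tau^2I(\rho_t\|p_{\delta_t})\ge2\kappa G$. The second inequality follows. ∎

*Proof of Theorem 1.* Let $c=2\sqrt{1-\gamma}$, so that $L=E+cG$. The hypothesis says that $4\beta\le c\kappa$. Since $c\|u\|\|e\|\le(1-\gamma)\|u\|^2+\|e\|^2$, Lemma 2 gives

$$
\begin{aligned}
\dot L&\le-\beta(1-\gamma)E+2\beta\|e\|^2-2c\kappa G\\
&\le-\beta(1-\gamma)E-c\kappa G\\
&\le-\beta(1-\gamma)L .
\end{aligned}
$$

The same calculation holds for a varying rate as soon as $4\beta_t\le c\kappa$.

It remains to compare with the equilibrium. Let $y^\star=\mathcal B[V^\star]$. Expanding the square in $F^{y^\star}$ and using convexity of $\Phi$,

$$
F^{y^\star}(\rho_t)-\Phi(y^\star)\le G-\langle e,y^\star-y\rangle+\tfrac12\|y^\star-y\|^2\le2G+\|y^\star-y\|^2 .
$$

Contraction gives $\|y^\star-y\|\le\|V^\star-\omega\|\le\sqrt E/(1-\gamma)$. The right side is thus at most $L/(1-\gamma)^2$. By Lemma 1 i), the left side is the quantity in the theorem. ∎

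### A.3 Proof of Corollary 1.1

We combine a finite-time comparison with global stability, a standard route to uniform-in-time bounds [16]. Constants $C$ do not depend on $N$, $\alpha$, the horizon or the weights.

Start Algorithm 1 from fixed weights, and put $m=\frac1N\sum_i|\theta_i|^2$. Start (1)–(2) from their empirical distribution and from the same target function. Let $T\ge1$ be a multiple of $\alpha$.

**Comparison up to time $T$.** Let $X_i$ solve (1), with its deterministic $\delta_t$, from the initial point $\theta_i$. Drive it by a Brownian motion whose increments are the variables $\sqrt\alpha\,\xi_i$. The $X_i$ are independent and their average law is $\rho_t$, so

$$
\mathbb E\Big\|\frac1N\sum_ih_{X_i(t)}-V_t\Big\|^2\le\frac1N.
$$

Define

$$
D_k^2=\frac1N\sum_i\mathbb E|\theta_i^k-X_i(k\alpha)|^2+\mathbb E\|\hat\omega_k-\omega_{k\alpha}\|^2 .
$$

Then $\mathbb E\|\hat V_k-V_{k\alpha}\|^2\le CD_k^2+2/N$.

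The conditional mean increments of $\theta_i^k$ and $\hat\omega_k$ are $\alpha$ times the drifts in (1)–(2), evaluated at $(\theta_i^k,\hat V_k,\hat\omega_k)$. These drifts are Lipschitz in the three arguments. The remaining errors are:

- Transition sampling contributes martingale differences with second moment at most $C\alpha^2$.
- Copying contributes martingale differences with second moment at most $4\alpha\beta/N$.
- Within one step, the continuous drifts vary by at most $C\alpha(1+m)$ in mean square, averaged over $i$.

Summing the increments and applying Minkowski's inequality gives, for $k\alpha\le T$,

$$
D_k\le C\alpha\sum_{j<k}D_j+C(1+T)\sqrt{(1+m)(\alpha+1/N)} .
$$

Grönwall's inequality yields

$$
\mathbb E\|\hat V_{T/\alpha}-V_T\|^2\le Ce^{CT}(1+m)(\alpha+1/N).
$$

**Entropy at time 1.** Let $\theta_t$ solve (1), draw $\theta'\sim p_0$ independently, and set $X_t=\theta_t+(1-t)(\theta'-\theta_0)$ for $t\le1$. Then $X_0\sim p_0$, and $X_1$ has law $\rho_1$. The drift of $X$ differs from $-\lambda X$ by at most $C(1+|\theta'-\theta_0|)$. Girsanov's theorem, relative to the stationary Ornstein–Uhlenbeck process, gives $\mathrm{KL}(\rho_1\|p_0)\le C(1+m)$. Hence $L_1\le C(1+m)$. Theorem 1, started at time 1, gives

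$$
\|V_T-V^\star\|^2\le C(1+m)e^{-(1-\gamma)\beta T}.
$$

**Restarting.** The TD update is bounded and $\alpha\lambda\le1$, so

$$
\mathbb E|\theta_i^{k+1}|^2\le(1-\alpha\lambda)\mathbb E|\theta_i^k|^2+C\alpha .
$$

The second moments are therefore eventually at most $C$. Apply the two estimates above conditionally on the weights at step $k-T/\alpha$. This gives

$$
\limsup_k\mathbb E\|\hat V_k-V^\star\|^2\le Ce^{CT}(\alpha+1/N)+Ce^{-(1-\gamma)\beta T}.
$$

Taking $T=\frac1{2C}\log\frac1{\alpha+1/N}+O(1)$ completes the proof. ∎

### A.4 Construction and Preliminaries for Theorem 2

Auxiliary symbols are defined afresh from here on.

**The polygon.** Identify $\mathbb R^2$ with $\mathbb C$, and denote its real inner product by a dot. Fix an even $n\ge4$ such that $\varphi=\pi/n$ satisfies $\tan(\varphi/2)<\gamma$. Indices are taken modulo $2n$. Put

$$
v_k=e^{ik\varphi},\qquad u_k=(v_{k+1}-v_k)/2 .
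$$

The weights lie in $\mathbb R^n$. Define $y_k=\theta_k-1$ and $y_{k+n}=-y_k$ for $1\le k\le n$, and set

$$
z(y)=\sum_{k=1}^ny_ku_k .
$$

Note that $\sum_{k=1}^n|u_k|\le\pi/2$. Since $u_{k+n}=-u_k$, any $n$ consecutive indices give the same sum $z$. By telescoping, $z=v_k$ when $y_k=\dots=y_{k+n-1}=-1$.

A point of the edge $[v_k,v_{k+1}]$ has the form $Z=\frac12(v_k+v_{k+1})+xu_k$ with $|x|\le1$. Therefore

$$
(\gamma iZ-Z)\cdot u_k\ge\sigma_0:=\gamma\cos\tfrac\varphi2\sin\tfrac\varphi2-\sin^2\tfrac\varphi2>0. \tag{6}
$$

Let $\Delta=(1-\cos\varphi)/4$. Give the first half of the edge the *level* $\ell=\cos\varphi-\Delta$, and the second half the level $\ell=\cos\varphi+\Delta$. Both levels lie in $(0,1)$. On either half,

$$
Z\cdot v_{k+1}\ge\ell+\Delta,\qquad Z\cdot v_{l+1}\le\ell-\Delta\quad(k<l\le k+n). \tag{7}
$$

To check this, write $Z=(1-x)v_k+xv_{k+1}$. The first product is $(1-x)\cos\varphi+x$. The others are at most $(1-x)\cos2\varphi+x\cos\varphi$, and $\cos\varphi-\cos2\varphi\ge4\Delta$.

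**Parameters.** Let $\vartheta=\min\{\sigma_0,\Delta\}/4$. Take $\varepsilon\le1/4$ small in terms of $\gamma$ and $\vartheta$, as required in Lemma 5. Set

$$
\mu_A=\frac{\varepsilon^3}{2n},\qquad \eta=\frac{\varepsilon^2\vartheta}2,\qquad w=\frac{\mu_A\gamma\varepsilon^4\Delta}8 .
$$

Let $g(y)=-\tanh(b+q(y+1))$, where $\tanh b=1-\varepsilon^3$. This function is decreasing, with $g(-1)=-1+\varepsilon^3$. Choose $q$ so large that

$$
g(-1)-g(-1+w)\ge\varepsilon^3/2,\qquad 3\mu_A|g'(y)|\le\eta/2\quad\text{for }y\ge-1+w. \tag{8}
$$

Put $\nu=\mu_A\gamma\varepsilon\,(g(-1)-g(-1+w))$, so that $w\le\nu\Delta/4$. Choose $\xi\in(0,w)$ with $g(-1-\xi)\le-1+2\varepsilon^3$.

**The double well.** Let $M$ be large, and define three $C^1$ functions on $\mathbb R$.

- The bump $\psi$ is even. It equals 1 on $[-1+w,1-w]$, vanishes outside $(-1,1)$, and is strictly monotone on the two remaining intervals.
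- The function $\psi_0$ has compact support and equals $-\lambda(y+1)^2/2$ on $[-2,2]$.
- The function $\chi$ is even and equals $2M(|y|-1)_+^2$ on $[-2,2]$. For $y\ge2$, its derivative is $(4M-\lambda(y-2)/2)_+$.

Only $\chi$ depends on $M$. Let $S=M\psi+\chi+\psi_0$ and $U_0=\psi+2(|y|-1)_+^2$. On $[-2,2]$ we have $S+\lambda(y+1)^2/2=MU_0$, which has wells at $\pm1$.

The derivative $S'$ is continuous and compactly supported. Up to a constant,

$$
S(y)=\frac12\int S'(x)\,\mathrm{sign}(y-x)\,dx .
$$

Replace the sign by a steep tanh, and then the integral by a Riemann sum. This gives a finite sum $\tilde S(y)=\sum_jd_j\tanh(q_jy+b_j)$ with

$$
\mathrm{osc}(\tilde S-S)\le2,\qquad \sup|\tilde S'-S'|\le\eta/4 .
$$

**The reward process.** The states are as follows.

| State | Neuron | Reward | Default successor |
|---|---|---|---|
| Rotor $R_j$, $j\in\mathbb Z_{2n}$ | $\tanh(\varepsilon\,z(y)\cdot v_j)$ | $0$ | $R_{j-n/2}$ |
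| Gate $A_k$, $k\in\mathbb Z_{2n}$ | $g(y_k)$ | $-1$ | $R_{k+1+n}$ |
| Landscape $C_{jk}$, $1\le k\le n$ | $\tanh(q_jy_k+b_j)$ | $-d_j/\mu(C_{jk})$ | a uniform rotor |

All of these are tanh neurons in $\theta$. From every state, the chain moves to a uniform gate with probability $\varepsilon^3$, to a uniform landscape state with probability $\zeta$, and otherwise to its default successor.

The chain is irreducible and aperiodic. Its stationary distribution $\mu$ is uniform within each family. The rotors, gates and landscape states have total masses $1-\varepsilon^3-\zeta$, $\varepsilon^3$ and $\zeta$ respectively. We choose $0<\zeta\le\varepsilon^3$ with $2\zeta\max_j|q_j|\le\eta/4$.

**The drift.** For $k\le n$, the landscape rewards contribute exactly $-\tilde S'(y_k)$ to the drift of $y_k$. The rest of the landscape TD errors contributes at most $\eta/4$. Hence, for every $k\in\mathbb Z_{2n}$ and $|y_k|\le2$, the drift of $y_k$ is

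$$
f_k=-MU_0'(y_k)+\Gamma_k+\mu_A\big[\delta_t(A_k)g'(y_k)-\delta_t(A_{k+n})g'(-y_k)\big]+\mathrm{err},\qquad|\mathrm{err}|\le\eta/2. \tag{9}
$$

Here $\Gamma_k=\Gamma_k(t,y)$ is the rotor contribution. We always have $|\Gamma_k|\le2\varepsilon$ and $|\delta_t(A_k)|\le3$.

Let $D=1+6\mu_Aq+\sup|\psi_0'|$, which does not depend on $M$. Then

$$
|f_k+MU_0'(y_k)|\le D\quad(|y_k|\le2),\qquad \mathrm{sign}(y_k)f_k\le D-4M\quad(|y_k|\ge2). \tag{10}
$$

The second bound uses $\chi'(|y|)+\lambda(|y|-1)\ge4M$ for $|y|\ge2$.

Finally, set $H=M+\mathrm{osc}(\psi_0)+9$. We take $M$ large enough that $aH\le M-D-2$, and impose finitely many further lower bounds on it below. They depend only on the parameters chosen before $M$.

The notation $o(1)$ refers to $\tau\to0$ with the instance fixed. It is uniform in time and in $\beta\in[e^{-aH/\tau},\infty]$.

### A.5 Proof of Theorem 2

We first give a form of the classical Arrhenius estimates [8] that allows the drift to vary in time.

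**Lemma 3 (Crossing Times).** *Let $dY_t=f_t\,dt+\sqrt{2\tau}\,dW_t$ be a real process with adapted drift. Let $\sigma\le T$ be a stopping time. Fix $U\in C^1(\mathbb R)$ and $a_0\le a_1<a_2$.*

*i) Suppose that $Y_0\le a_1$ and $\max_{[a_0,a_1]}U<U(a_2)$. Suppose also that $f_t\le-U'(Y_t)$ whenever $t<\sigma$ and $Y_t\in[a_0-\tau,a_2]$. Then*

$$
\mathbb P(Y\text{ reaches }a_2\text{ by time }\sigma)\le o(1)+C\tau^{-1}T\,e^{-(U(a_2)-U(a_0))/\tau}.
$$

*ii) Suppose that $Y_t\in[a_0,a_2]$ and $f_t\ge-U'(Y_t)$ for $t<\sigma$. Then*

$$
\mathbb E\sigma\le C\tau^{-1}e^{K/\tau},\qquad K=\max_{a_0\le x\le x'\le a_2}\big(U(x')-U(x)\big).
$$

*The constant $C$ and the $o(1)$ term depend only on $U,a_0,a_1,a_2$.*

*Proof.* For i), let $\iota$ be a smooth step rising from 0 at $a_0-\tau$ to 1 at $a_0$, with $0\le\iota'\le2/\tau$. Set $\phi(y)=\int_{-\infty}^y\iota e^{U/\tau}$. Before $\sigma$ and before $Y$ reaches $a_2$,

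$$
f_t\phi'+\tau\phi''=(f_t+U')\phi'+\tau\iota'e^{U/\tau}\le Ce^{U(a_0)/\tau}.
$$

By Itô's formula, the probability in question is at most

$$
\frac{\phi(a_1)+CTe^{U(a_0)/\tau}}{\phi(a_2)}.
$$

Now use $\phi(a_2)\ge\tau e^{U(a_2)/\tau}/C$ and $\phi(a_1)\le C\exp(\max_{[a_0,a_1]}U/\tau)$.

For ii), take $\phi'(y)=\tau^{-1}\int_{a_0}^ye^{(U(y)-U(x))/\tau}dx$. Then $\tau\phi''=U'\phi'+1$, so $f_t\phi'+\tau\phi''\ge1$ before $\sigma$. Itô's formula gives $\mathbb E\sigma\le\phi(a_2)-\phi(a_0)$, which implies the claim. ∎

We also apply this lemma conditionally, starting from a stopping time. Define

$$
m_k(t)=\mathbb P(y_k(t)<0),\qquad Z_t=\sum_{k=1}^n(1-2m_k(t))u_k .
$$

The weights have a density at every time. These functions are therefore continuous, and $m_k+m_{k+n}=1$.

**Lemma 4 (Localisation).** *For $M$ large, the following hold for every $k$ and $t$.*

*i) With probability $1-o(1)$, $y_k(t)$ is within $\xi$ of $\{-1,1\}$.*

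*ii) If $|t'-t|\le T_1:=e^{(M-D-1)/\tau}$, then $|m_k(t')-m_k(t)|=o(1)$.*

*Proof.* Let $\mathcal I$ be the set of points within $\xi/2$ of $\{-1,1\}$. We first bound the time needed to reach $\mathcal I$.

Between the wells, (10) gives $\mathrm{sign}(y_k)f_k\ge-D$. For $\tau\le1$, the function $\phi(y)=\cosh((D+1)y/\tau)$ then satisfies $f_k\phi'+\tau\phi''\ge1$. The expected hitting time is thus at most $e^{(D+1)/\tau}$.

Beyond the wells, the drift points inward with speed at least $2M\xi-D\ge1$. The expected hitting time is then at most $|y_k|$. Moreover, $\mathbb E|y_k(t)|$ is uniformly bounded, because the drift in (1) is $-\lambda\theta$ plus a bounded term.

Let $T_0=e^{(D+2)/\tau}$. If $t\ge T_0$, Markov's inequality shows that $y_k$ visits $\mathcal I$ during $[t-T_0,t]$ with probability $1-o(1)$. If $t<T_0$, it starts in $\mathcal I$ with probability $1-o(1)$.

Put $U(y)=MU_0(y)-Dy$. For $M$ large, $U$ rises by at least $D+3$ across each of the intervals $[-1+\xi/2,-1+\xi]$ and $[1+\xi/2,1+\xi]$. Apply Lemma 3 i), with $a_0=a_1$, to $y_k$ and to $y_{k+n}=-y_k$. After its visit to $\mathcal I$, the coordinate stays within $\xi$ of the same well for time $T_0$ with probability $1-o(1)$. This proves i).

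For ii), use the same $U$ with $(a_0,a_1,a_2)=(-1,-1+\xi,-1+w)$. For $M$ large the hypotheses of Lemma 3 i) hold, with barrier at least $M-D$. Together with i), this gives $m_k(t')\ge m_k(t)-o(1)$ for $0\le t'-t\le T_1$. The index $k+n$ gives the reverse inequality. ∎

**Lemma 5 (TD Errors).** *For $\varepsilon$ small and then $\tau$ small, the following hold for all $t$ and $k$:*

$$
|V_t(R_k)-\varepsilon Z_t\cdot v_k|\le\varepsilon\vartheta, \tag{11}
$$

$$
|\delta_t(A_k)+\gamma\varepsilon Z_t\cdot v_{k+1}|\le\gamma\varepsilon\vartheta, \tag{12}
$$

$$
\Big|\Gamma_k(t,y)-\frac{\varepsilon^2}2(\gamma iZ_t-Z_t)\cdot u_k\Big|\le\eta\qquad\text{for }y\in[-2,2]^n. \tag{13}
$$

*Proof.* The constants in $O(\cdot)$ are absolute, and we absorb $o(1)$ terms into them by taking $\tau$ small. Lemma 4 i) and $\xi\le\varepsilon^3$ give

$$
V_t(R_j)=\varepsilon Z_t\cdot v_j+O(\varepsilon^3),\qquad V_t(A_k)=-1+O(\varepsilon^3).
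$$

The target $\omega_t$ is an average of the critics at times in $[0,t]$. Times before $t-T_1$ have total weight at most $e^{-\beta T_1}$. This is $o(1)$, because $\beta T_1\ge e^{1/\tau}$. Lemma 4 ii) therefore gives

$$
\omega_t(R_j)=\varepsilon Z_t\cdot v_j+O(\varepsilon^3).
$$

This is the only place where we use the target rule, apart from $|\omega_t|\le1$. The estimate also holds for plain TD, and for full copies with period at most $T_1$.

The default transition has probability $1-O(\varepsilon^3)$. Since $v_{k+1+n}=-v_{k+1}$ and $v_{j-n/2}=-iv_j$,

$$
\delta_t(A_k)=-\gamma\varepsilon Z_t\cdot v_{k+1}+O(\varepsilon^3),\qquad
\delta_t(R_j)=\varepsilon(\gamma iZ_t-Z_t)\cdot v_j+O(\varepsilon^3).
$$

On $[-2,2]^n$, the derivative of rotor $j$'s neuron with respect to $y_k$ is $\varepsilon\,u_k\cdot v_j+O(\varepsilon^3)$. For any $x,x'\in\mathbb R^2$,

$$
\frac1{2n}\sum_j(x\cdot v_j)(x'\cdot v_j)=\frac12\,x\cdot x' .
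$$

The error in (13) is therefore $O(\varepsilon^4)$. All three bounds follow for $\varepsilon$ small in terms of $\gamma$ and $\vartheta$. ∎

**Lemma 6 (One Weight at a Time).** *Let $\Sigma$ be a half of $[v_k,v_{k+1}]$ with level $\ell$, and put $T_\ell=e^{(M-\nu\ell)/\tau}$. Suppose that $Z$ stays within $\vartheta$ of $\Sigma$ during $[t,t+T]$, where $T\le T_\ell$. For $M$ large:*

*i) $m_l(t+T)\ge m_l(t)-o(1)$ for $k<l\le k+n$;*

*ii) if $T=T_\ell$, then $m_k(t+T)=o(1)$.*

*Proof.* Throughout the interval, (7) and (12) give

$$
\delta(A_k)\le-\gamma\varepsilon(\ell+\Delta/2),\qquad \delta(A_l)\ge-\gamma\varepsilon(\ell-\Delta/2)\quad(k<l\le k+n).
$$

Also, (6) and (13) give $\Gamma_k\ge\frac{\varepsilon^2}2(\sigma_0-3\vartheta)\ge\eta$ on $[-2,2]^n$.

**Claim i).** Recall that $g'<0$. For $y_l\in[-2,0]$, equations (8) and (9) give

$$
f_l\le-MU_0'(y_l)+\mu_A\gamma\varepsilon(\ell-\Delta/2)|g'(y_l)|+1=:-U'(y_l).
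$$

The barrier of this potential is

$$
U(-1+w)-U(-1)=M-\nu(\ell-\Delta/2)-w\ge M-\nu\ell+\nu\Delta/4 .
$$

For $M$ large, we also have $\max_{[-1,-1+\xi]}U<U(-1+w)$. Lemma 3 i) now gives the following statement.

$(\ast)$ If $y_l\le-1+\xi$ at a stopping time in $[t,t+T]$, then $y_l$ stays negative until $t+T$ with conditional probability $1-o(1)$.

Combining $(\ast)$ at time $t$ with Lemma 4 i) proves the claim.

**Claim ii).** We first show that $y$ stays in $(-2,2)^n$ during the interval with probability $1-o(1)$. By Lemma 4 i), all $2n$ signed coordinates are at most $1+\xi$ at time $t$, with probability $1-o(1)$. Apply Lemma 3 i) to each, with $U=MU_0-Dy$, $a_0=a_1=1+\xi$ and $a_2=2$. The barrier is at least $2M(1-\xi^2)-D>M+1$, whereas $T_\ell\le e^{M/\tau}$.

Inside this cube, (9) gives $f_k\ge-(MU_0+U_1)'(y_k)$, where

$$
-U_1'(y)=\mu_A\gamma\varepsilon(\ell+\Delta/2)|g'(y)|-3\mu_A|g'(-y)|+\eta/2 .
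$$

The function $U_1$ does not depend on $M$. By (8), the last two terms have nonnegative sum for $y\le1-w$. Hence

$$
U_1(x')-U_1(-1)\le-\nu(\ell+\Delta/2)\qquad\text{for }x'\in[-1+w,1-w].
$$

Over $-2\le x\le x'\le1$, the maximum of $U_0(x')-U_0(x)$ is 1. It is attained exactly when $x=-1$ and $x'\in[-1+w,1-w]$. Let $K(M)$ be the corresponding maximum for $MU_0+U_1$. By compactness, its maximisers approach this set as $M\to\infty$. Therefore

$$
\limsup_{M\to\infty}\,(K(M)-M)\le-\nu(\ell+\Delta/2).
$$

We may thus assume that $K(M)\le M-\nu\ell-\nu\Delta/4$.

Let $\sigma$ be the first time from $t$ onwards at which $y_k\ge1$, or $y$ is outside the open cube, or $t+T_\ell$ is reached. Lemma 3 ii) gives $\mathbb E(\sigma-t)=o(T_\ell)$. With probability $1-o(1)$, the first alternative therefore occurs. At that time $y_{k+n}\le-1$. By $(\ast)$ with $l=k+n$, the coordinate $y_k$ then stays positive until $t+T_\ell$ with probability $1-o(1)$. ∎

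*Proof of Theorem 2.*

**Claim i).** Let $|\delta-r|\le2$. Up to a constant, the potential $-\tau\log p_\delta$ is

$$
\sum_{k=1}^n\Big[\chi(y_k)+\frac\lambda2(y_k+1)^2+\big(M\psi+\psi_0+\tilde S-S\big)(y_k)\Big]
$$

plus a function bounded by 3 in absolute value.

The function $\chi+\lambda(y+1)^2/2$ is $\lambda/2$-strongly convex. The other term in each bracket has oscillation at most $M+\mathrm{osc}(\psi_0)+2$. Apply the perturbation bound of Appendix A.1 in each coordinate, take the product, and apply it again for the bounded remainder. This gives

$$
\kappa\ge\frac\lambda2e^{-(H-1)/\tau}.
$$

The claim follows for small $\tau$, with convergence supplied by Theorem 1.

**Claim ii).** Let $e_\tau\to0$ bound the $o(1)$ terms in Lemma 6, and also $1-m_l(0)$ for $1\le l\le n$. We construct times $0=t_1<t_2<\cdots$ such that

$$
1-m_l(t_k)\le2(k+n-l)\,e_\tau\qquad(k\le l<k+n). \tag{14}
$$

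This holds for $k=1$. Suppose that it holds for $k$. We will use the identity

$$
Z_t=m_k(t)v_k+(1-m_k(t))v_{k+1}+2\sum_{l=k+1}^{k+n-1}(1-m_l(t))u_l . \tag{15}
$$

Consider the first half of the edge, with its level $\ell$. Run from $t_k$ until $m_k=1/2$, or $Z$ is at distance $\vartheta$ from this half, or time $T_\ell$ has elapsed. Up to that moment, Lemma 6 i), (14) and (15) keep the distance at $O(ne_\tau)$. This excludes the second alternative for small $\tau$. Lemma 6 ii) excludes the third. So the run ends at a time $t'$ with $m_k(t')=1/2$.

Now consider the second half, with its level $\ell$. Run from $t'$ until $Z$ is at distance $\vartheta$ from this half, or time $T_\ell$ has elapsed. Lemma 6 i) with $l=k+n$ keeps $m_k\le1/2+e_\tau$. With the other indices and (15), it again keeps the distance at $O(ne_\tau)$. The full time therefore elapses, and we set $t_{k+1}=t'+T_\ell$. Lemma 6 ii) gives

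$$
1-m_{k+n}(t_{k+1})=m_k(t_{k+1})\le e_\tau .
$$

For $k<l<k+n$, the quantity $1-m_l$ has grown by at most $2e_\tau$ over the two runs. This proves (14) for $k+1$.

Each second run lasts at least one unit of time, so $t_k\to\infty$. By (14) and (15), $|Z_{t_k}-v_k|=O(ne_\tau)$, uniformly in $k$. Since $\vartheta\le1/16$, equation (11) gives, for small $\tau$,

$$
V_{t_k}(R_1)\ge\varepsilon/2\quad\text{if }k\equiv1,\qquad V_{t_k}(R_1)\le-\varepsilon/2\quad\text{if }k\equiv n+1\pmod{2n}.
$$

Both cases occur at arbitrarily large times, which proves the claim. ∎
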